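# The Price of Calibrating Data to Sensitivity

Claude

*Autonomous unpublished manuscript*

### How Much Weight a Stable Join Can Keep

## Abstract

The wPINQ platform obtains differential privacy by scaling down the output of a join until the join is *stable*, that is, 1-Lipschitz in $\ell_1$. We ask how much weight this must cost. On any one input, the most that a stable join can keep is the value of a packing linear program. The *loss* of a stable join is its worst-case factor below that value.

We classify all fixed join queries without self-joins or projections, over nonnegative weights and attribute domains of size $n$. Hierarchical queries have constant loss. Other queries without a triad, such as long paths, have loss between $(\log n)^{1/2-o(1)}$ and $O(\log^{3/2}n)$. Queries with a triad have loss at least $\exp((\log n)^{1/4-o(1)})$. This last bound also holds for weighting the triangles of an unweighted graph under edge changes. For $k$ relations joined on a single key, we give a closed-form operator that is optimal up to an additive $k+1$ on random unit-weight inputs from a large domain.

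## 1. Introduction

Proserpio, Goldberg and McSherry [15] proposed that a private analysis should hold its noise fixed and reduce the weights of troublesome records. Their language, wPINQ, passes a weighted dataset through stable transformations and then adds Laplace noise. The weight that survives the transformations is therefore the signal available to the analyst. Their graph analyses rest on a `Join` operator that keeps far more weight than worst-case scaling would.

This paper asks how much more could be kept. We allow any stable implementation of a join, whether or not it can be written in wPINQ or computed efficiently.

### 1.1 How much weight must a join give up?

Deleting an input record deletes every output tuple built from it. Stability therefore forces the output to be a *fractional packing*: the tuples using a record weigh no more, in total, than the record does. Write $\mathrm{opt}(A)$ for the largest weight of such a packing on input $A$.

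There are two reasons to hope for a stable join that keeps about $\mathrm{opt}(A)$. For each fixed $A$, some stable join keeps exactly this much. Also, the number $\mathrm{opt}(A)$ has sensitivity one. The question is whether one stable map can do well on all inputs while still saying *which* tuples carry the weight, as later operators in a query require.

### 1.2 Our results: three kinds of join

Let $\lambda_q(n)$ be the best loss of a stable join for the query $q$, when attributes take $n$ values. Section 2 defines the query classes.

**Theorem 1.** *Fix a natural join $q$ of $k$ distinct relations, without projection, on nonnegatively weighted inputs.*

1. *If $q$ is hierarchical, then $\lambda_q(n)\le k$.*
2. *If $q$ is not hierarchical and has no triad, then $\lambda_q(n)$ is $\Omega(\sqrt{\log n}/\log\log n)$ and $O(\log^{3/2}n)$.*
3. *If $q$ has a triad, then $\lambda_q(n)\ge\exp\big(\Omega((\log n/\log\log n)^{1/4})\big)$.*

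Paths of length two are of the first kind, longer paths of the second, and triangles and squares of the third.

Section 3 finds the best `Join` on a single key. For two relations it improves on wPINQ by a factor of at most $4/3$, so little room is left there. Section 4 gives an operator for all triad-free queries, including one on which chaining wPINQ's `Join` loses $\Omega(\sqrt n)$. Section 5 proves the lower bounds. In particular, for the opening example of [15], no edge-stable weighting of triangles is always within a polylogarithmic factor of the optimum (Theorem 9).

The lower bounds concern stable maps that output the join's tuples. They do not apply to arbitrary private mechanisms.

## 2. Stable Joins

### 2.1 Weighted datasets and packings

A *pattern* is a set $E\subseteq V_1\times\dots\times V_k$ of *tuples*, where the $V_i$ are disjoint finite sets of *records*. An input $A=(A_1,\dots,A_k)$ gives each record a nonnegative weight. We write $\|\cdot\|$ for the $\ell_1$ norm, and call $A$ *normalized* if every $\|A_i\|=1$.

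For $x\in\mathbb R^E$, let $\mathrm{load}_x(r)=\sum_{t\ni r}x(t)$. A *packing* for $A$ is an $x\ge0$ with $\mathrm{load}_x\le A$, and $\mathrm{opt}(A)$ is the largest norm of a packing.

**Definition.** A *stable join* for $E$ is a map $T$ from inputs to $\mathbb R_{\ge0}^E$ such that

- $\|T(A)-T(B)\|\le\|A-B\|$ for all $A,B$, and
- $T(A)(t)=0$ whenever a record of $t$ has weight zero.

Its *loss* is the least $\lambda$ with $\|T(A)\|\ge\mathrm{opt}(A)/\lambda$ for all $A$.

**Packings are the right benchmark.** Setting $A(r)$ to zero erases all tuples containing $r$, so $T(A)$ is always a packing for $A$. Conversely, let $x$ be an optimal packing for $A$. On its support put $T(B)(t)=x(t)\min_{r\in t}B(r)/A(r)$, and put zero elsewhere. This is a stable join with $T(A)=x$.

**Trimming.** Any $x\ge0$ can be made a packing for $A$ by removing weight at most $\sum_r(\mathrm{load}_x(r)-A(r))_+$. In particular, the concave function $\mathrm{opt}$ is 1-Lipschitz.

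### 2.2 Hierarchies and triads

A query $q=R_1(X_1)\bowtie\dots\bowtie R_k(X_k)$ defines a pattern. The set $V_i$ consists of the assignments of values in $[n]$ to the attributes $X_i$, and the tuples are the consistent choices of one record per relation. Then $\lambda_q(n)$ is the infimum of the losses for this pattern. It is nondecreasing in $n$.

The query is *hierarchical* [3] if, for any two attributes, the sets of relations containing them are nested or disjoint.

A *triad* [9] is a set of three relations, any two of which are connected by a path that avoids the third. Such a path is a sequence of relations in which consecutive ones share an attribute not belonging to the third relation.

We use Tucker's theorem on asteroidal triples [18]. In this language it says that *$q$ has no triad if and only if its relations can be ordered so that those containing each attribute are consecutive.*

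## 3. The Best Join on a Single Key

### 3.1 The OptJoin transformation

Consider $R_1(x,y_1)\bowtie\dots\bowtie R_k(x,y_k)$ with $k\ge2$. We treat each value of the key $x$ separately. Let $A_1,\dots,A_k$ be the records with one key value, and let $w_i=\|A_i\|$.

Take independent Pareto variables $\Pi_i$ with $\Pr[\Pi_i>\tau]=\tau^{-2}$ for $\tau\ge1$. Define

$$f(w)=\tfrac12\,\mathbb E\min_i w_i\Pi_i,\qquad \texttt{OptJoin}(A)=f(w)\,\frac{A_1}{w_1}\otimes\dots\otimes\frac{A_k}{w_k}.$$

The output is zero if some $w_i=0$. Appendix A.1 proves stability.

**Example.** For two relations with $w_1\le w_2$,
$$f(w)=w_1-\frac{w_1^2}{3w_2}.$$
This is between $1$ and $4/3$ times the weight $w_1w_2/(w_1+w_2)$ kept by wPINQ. For $k$ relations of equal weight $w$, we keep $kw/(2k-1)>w/2$, while a chain of wPINQ joins keeps $w/k$.

### 3.2 No stable join keeps much more

Let $T$ be any stable join. For positive integers $w_i\le n$, let $F(w)=\mathbb E\|T(A)\|$, where the $A_i$ are independent uniformly random sets of $w_i$ unit-weight records with a common key.

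If $w_i<n$, add a random new record $r$ to $A_i$, obtaining $A'$ with sizes $w'$. No tuple of $T(A)$ uses $r$, so
$$1\ge\|T(A')-T(A)\|\ge\|T(A)\|-\|T(A')\|+2\,\mathrm{load}_{T(A')}(r).$$
Given $A'$, the record $r$ is uniform in $A_i'$. Taking expectations gives
$$F(w)\le1+\frac{w_i-1}{w_i+1}F(w').\tag{1}$$

Apply (1) in rounds $\tau=\min_iw_i,\dots,n-1$. Round $\tau$ increments each coordinate that currently equals $\tau$, and there are $\omega(\tau)=|\{i:w_i\le\tau\}|$ of these. The factors accumulated before round $\tau$ telescope to at most
$$\Gamma(\tau)=\prod_i\min(1,w_i/\tau)^2=\Pr[\min_iw_i\Pi_i>\tau].$$
Since $F(n,\dots,n)\le n$, we obtain $F(w)\le\sum_\tau\omega(\tau)\Gamma(\tau)+n\Gamma(n)$.

On the other hand, $-\tau\Gamma'(\tau)=2\omega(\tau)\Gamma(\tau)$ almost everywhere, so $f(w)=\int_0^\infty\omega\Gamma$. The function $\omega\le k$ is constant between integers, and $\Gamma$ decreases from 1 to 0. The sum therefore exceeds the integral by at most $k$. We have shown:

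**Theorem 2.** *Let $w_1,\dots,w_k$ be positive integers and $n\ge\max_iw_i^2$. On uniformly random unit-weight inputs of these sizes with a common key, every stable join keeps expected weight at most $f(w)+k+1$. The stable join* `OptJoin` *keeps $f(w)$ on all of them.*

### 3.3 Hierarchical queries

We build a stable join by induction on the number of relations and attributes. One relation needs only the identity map. If some attribute belongs to every relation, we treat each of its values separately; norms and optima add over the values.

Otherwise, take a maximal set of relations sharing an attribute, or a single relation if there are no attributes. Since the query is hierarchical, this set shares no attribute with the remaining relations. The query is thus a product of two hierarchical queries, with $k_1+k_2=k$ relations.

Each of the two has optimum at least $\mathrm{opt}(A)$. By induction, their stable joins keep weights $w_j\ge\mathrm{opt}(A)/k_j$. Joining the two outputs on a constant key is stable, and keeps at least $w_1w_2/(w_1+w_2)\ge\mathrm{opt}(A)/k$. Either `OptJoin` or wPINQ's own `Join` suffices for this step.

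**Theorem 3.** *A hierarchical query with $k$ relations has a stable join of loss at most $k$.*

## 4. Joins without Triads

**Example.** Chaining binary joins fails for $R(x)\bowtie S(x,y)\bowtie R'(y)$. Take values $x_i,y_i$ for $i\le\ell^2$, and hubs $x'_j,y'_j$ for $j\le\ell$. Let $R$ and $R'$ contain all their respective values, and let $S$ contain all pairs $(x_i,y_i)$, $(x_i,y'_j)$ and $(x'_j,y_i)$. With unit weights, $\mathrm{opt}\ge\ell^2$.

In any order of wPINQ joins, the first leaves each $(x_i,y_i)$ with weight at most $1/\ell$, and the second cannot increase it. Tuples containing hubs weigh at most $2\ell$ in total. The loss is therefore at least $\ell/3=\Omega(\sqrt n)$.

**Tuples as paths.** Let $q$ have no triad, and order its relations by Tucker's theorem. Following [14], form a layered network. Its nodes in layer $i$ are the assignments to $X_i\cap X_{i+1}$, where $X_0=X_{k+1}=\emptyset$. Each record of $R_i$ is an arc from layer $i-1$ to layer $i$.

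Tuples correspond exactly to paths from the source (layer 0) to the sink (layer $k$), and every arc lies on such a path. Hence $\nu=\mathrm{opt}(A)$ is the maximum flow under capacities $A$. Let $M$ be the number of arcs, assume $M\ge12k$, and put $\Lambda=\ln M$.

**A smooth flow.** If $\nu=0$, the output is zero. Otherwise put $c_e=A(e)/\nu+M^{-2}$, and let $y$ be the nonnegative unit flow minimizing
$$\sum_e\Big(y_e\ln y_e+\frac{\Lambda y_e^2}{2c_e}\Big).$$
The minimizer is unique by strict convexity. It is strictly positive because $y\ln y$ has infinite slope at zero. Writing $u_e=y_e/c_e$, optimality gives node potentials $\phi$ with
$$\ln y_e+\Lambda u_e=\phi(\mathrm{tail}\,e)-\phi(\mathrm{head}\,e).\tag{2}$$
(The additive constant in the derivative is absorbed into $\phi$, layer by layer.)

**Claim 4.** *Every arc has $u_e\le6k$.*

*Proof.* By (2), the left side has the same sum $\Phi$ along every source–sink path. Averaging over the flow gives $\Phi\le\Lambda\sum_ey_eu_e$. A maximum flow divided by $\nu$ has objective at most $k\Lambda/2$. Also $\sum_ey_e\ln y_e\ge-k\Lambda$, since $y$ is a probability distribution on each of the $k$ layers of arcs. Thus $\Phi\le3k\Lambda$.

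Suppose $u_e\ge1$, so that $y_e\ge M^{-2}$. Decompose $y$ into at most $M$ paths. Some path through $e$ carries at least $M^{-3}$, and summing (2) along it gives $\Phi\ge-3k\Lambda+\Lambda u_e$. ∎

**The FlowJoin transformation.** Let $y(v)$ be the flow through node $v$, and let $\rho_e=\min(y_e,\,6kA(e)/\nu)$. Define
$$\mu(t)=\prod_{e\in t}\frac{\rho_e}{y(\mathrm{tail}\,e)},\qquad\texttt{FlowJoin}(A)=\nu\mu.$$
This vanishes on tuples containing an absent record.

To interpret $\mu$, follow $y$ at random from the source, and discard the walk on arc $e$ with probability $1-\rho_e/y_e$. Then $\mu(t)$ is the probability of completing the path $t$. By Claim 4, $y_e-\rho_e\le6kM^{-2}$, so
$$\|\mu\|\ge1-\sum_e(y_e-\rho_e)\ge\tfrac12.$$

Appendix A.2 shows that `FlowJoin` is $O(k^{5/2}\Lambda^{3/2})$-Lipschitz. Dividing by this bound makes it stable.

**Theorem 5.** *A triad-free query with $k$ relations and $M\ge12k$ possible records has a stable join of loss $O(k^{5/2}\log^{3/2}M)$.*

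## 5. Lower Bounds

Exact optima can be unstable in small examples. But a join that may discard most of the weight can ignore those examples. We therefore take a high power of a small example, and show that a packing which keeps even a small fraction of the weight must behave like an exact one on an average coordinate.

### 5.1 Amplifying a small example

A *gadget* consists of a pattern $E$, normalized inputs $A^a$ indexed by $a\in\{\pm1\}^D$, and real *prices* $p^a(r)$ on records. For positive parameters $\delta,b,s,\sigma$, we require:

- **(G1)** $\|A^a-A^{a'}\|\le\delta$ whenever $a,a'$ differ in one sign.
- **(G2)** $\sum_{r\in t}p^a(r)=\sum_ja_j\beta_j(t)$ for all $a,t$, where the functions $\beta_j:E\to[-b,b]$ do not depend on $a$.
- **(G3)** $\sum_rp^a(r)A^a(r)=s$ for all $a$.
- **(G4)** For each $i$, if $a$ is uniform and $r$ is drawn from $A_i^a$, then $\mathbb E\exp(p^a(r)^2/\sigma^2)\le2$.

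The power $E^m$ is a pattern on $V_1^m,\dots,V_k^m$, and still has $k$ relations. For $\mathbf a=(a^1,\dots,a^m)$, define the normalized input $B^{\mathbf a}$ by $B_i^{\mathbf a}=A_i^{a^1}\otimes\dots\otimes A_i^{a^m}$.

**Lemma 6.** *Suppose $\mathbb E_a\,\mathrm{opt}(A^a)\ge1-1/(2m)$. Let $T$ be a stable join for $E^m$ with $\|T(B^{\mathbf a})\|\ge\mathrm{opt}(B^{\mathbf a})/P$ for all $\mathbf a$. Then, for an absolute constant $c_0>0$,*
$$P\ge\min\Big\{\frac{s}{4Db\delta},\ \frac12\exp\Big(\frac{c_0ms^2}{k^2\sigma^2}\Big)\Big\}.$$

*Proof.* Put
$$Q^{\mathbf a}=\frac{P\,T(B^{\mathbf a})}{\max(1,\,P\|T(B^{\mathbf a})\|)}.$$
Then $\mathrm{opt}(B^{\mathbf a})\le\|Q^{\mathbf a}\|\le1$, and $Q^{\mathbf a}$ has loads at most $PB^{\mathbf a}$. A product of packings is a packing, so $\mathbb E\|Q^{\mathbf a}\|\ge(1-1/(2m))^m\ge1/2$. Also $P\ge1$, since $T$ outputs packings and some optimum is positive.

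We estimate in two ways the quantity
$$S=\mathbb E_{\mathbf a}\sum_{t\in E^m}Q^{\mathbf a}(t)\sum_{l=1}^m\sum_{j=1}^Da_j^l\beta_j(t^l).$$

*Stability makes $S$ small.* Radial projection onto the unit ball is 2-Lipschitz. By (G1), flipping one sign therefore changes $Q^{\mathbf a}$ by at most $2P\delta$. Pairing the two values of $a_j^l$ bounds the $(l,j)$ term by $bP\delta$. Hence $S\le mDb\delta P$.

*The loads make $S$ large.* For a record $r=(r^1,\dots,r^m)\in V_i^m$, let
$$Z_i(\mathbf a,r)=\sum_{l=1}^m\Big(p^{a^l}(r^l)-\sum_{r'\in V_i}p^{a^l}(r')A^{a^l}(r')\Big).$$
By (G2) and (G3), the inner double sum in $S$ equals $ms+\sum_iZ_i(\mathbf a,t_i)$, where $t_i$ is the record of $t$ in relation $i$.

Consider the reference distribution in which $\mathbf a$ is uniform and $r$ is drawn from $B_i^{\mathbf a}$. Under it, the $m$ summands of $Z_i$ are independent and centered. By (G4) they have subgaussian norm at most $2\sigma$. Hoeffding's inequality for subgaussian variables [19] gives
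$$\Pr[|Z_i|>\tau]\le2e^{-\tau^2/(Cm\sigma^2)}$$
for an absolute constant $C$.

The measure that $Q$ induces on $(\mathbf a,t_i)$ has mass at most one, and is at most $P$ times the reference distribution. Its integral of $|Z_i|$ is thus at most
$$\int_0^\infty\min\big(1,\,2Pe^{-\tau^2/(Cm\sigma^2)}\big)\,d\tau\le C'\sigma\sqrt{m\ln2P}.$$

Combining the two estimates,
$$ms/2-C'k\sigma\sqrt{m\ln2P}\le S\le mDb\delta P.$$
Either the subtracted term or the right side is at least $ms/4$. These are the two cases of the lemma. ∎

### 5.2 Non-hierarchical queries

Let the records be $0,1,\dots,2\ell$, split into two relations by parity, and let the tuples be the consecutive pairs. Take $D=1$. The input $A^+$ gives weight $1/\ell$ to every record except $0$. The input $A^-$ does so to every record except $2\ell$. Both have optimum 1.

The prices $p^a(v)=a(-1)^v(v-\ell)$ give a gadget with $\delta=2/\ell$, $b=s=1$ and $\sigma=2\ell$. For a suitable $m=O(\ell^2\log\ell)$, Lemma 6 yields $P\ge\ell/8$. Each relation of $E^m$ has at most $n=(\ell+1)^m$ records, so $\log n=O(\ell^2\log^2\ell)$.

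A non-hierarchical query has attributes $x,y$ and three relations: $R$ containing $x$ but not $y$, $R'$ containing $y$ but not $x$, and $S$ containing both. Fix every other attribute to a constant. Place the two datasets of the input in $R$ and $R'$. Give $S$ unit weight on the pairs in $E^m$, and give all remaining relations unit weights.

A stable join for the query now restricts to a stable join for $E^m$. On normalized inputs the unit weights do not reduce the optimum. Thus:

**Theorem 7.** *Every non-hierarchical query has $\lambda_q(n)=\Omega(\sqrt{\log n}/\log\log n)$.*

### 5.3 Triangles

In the path gadget, a change of input travels without growing. Triangles can make it grow. We will use them to compute a Hadamard transform, each stage of which doubles the $\ell_1$ norm of a one-coordinate change. The stages preserve $\ell_2$ norm, which keeps the prices small.

**A linear circuit.** Let $D=4^h$. Let $H$ be the orthogonal $4\times4$ matrix with $-1/2$ on the diagonal and $1/2$ elsewhere. Let $U_l$ apply $H$ to the $l$-th factor of $\mathbb R^D=(\mathbb R^4)^{\otimes h}$. The product $U=U_h\cdots U_1$ has entries $\pm2^{-h}$.

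For vectors of variables $z_0,\dots,z_h\in\mathbb R^D$, consider the linear forms $L_{l,j}$ given by the coordinates of
$$L_0(z)=2z_0,\qquad L_l(z)=2z_l-2U_lz_{l-1}\quad(1\le l\le h).$$
Write $2z_{l,j}$ as two terms. Each form is then a sum of two or six terms $\pm(\text{variable})$, and each variable has two or six occurrences.

For $a\in\{\pm1\}^D$, put $\zeta_0=a$ and $\zeta_l=U_l\zeta_{l-1}$. Then $L_0(\zeta)=2a$, and all other forms vanish at $\zeta$. Each $\zeta_{l,j}$ is a linear function of $a$ whose coefficient vector has Euclidean norm one. By orthogonality, for every $z$,
$$\sum_{l=0}^h\langle\zeta_l,L_l(z)\rangle=2\langle Ua,z_h\rangle.\tag{3}$$

**From the circuit to a colored network.** We form a directed network of *junctions* and *links*. Each form $L$ has two junctions $L^+,L^-$. A variable with $g$ occurrences has a *ring*, consisting of junctions $u_1,v_1,\dots,u_g,v_g$ and the following links for each $i$:

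- $u_i\to v_i$, of color 2;
- $u_i\to v_{i-1}$, of color 3, with indices modulo $g$;
- $u_i\to L^{\pm}$ and $L^{\mp}\to v_i$, of color 1, where the $i$-th occurrence lies in $L$ and has sign $\pm$.

Let $d_1=(0,1,-1)$, $d_2=(-1,0,1)$ and $d_3=(1,-1,0)$. A link of color $\alpha$ with value $\xi$ carries the vector $\xi d_\alpha$.

Up to scaling, the only linear relation among these vectors is $d_1+d_2+d_3=0$. Each ring junction has one link of each color, all entering or all leaving. So the net inflow vanishes at every junction of a ring exactly when all links of the ring have the same value. When the rings have values $z$, the net inflow at $L^\pm$ is $\pm L(z)d_1$.

**From the network to a graph.** The tripartite graph $G$ has as its vertex classes the three colors, the junctions and the links. It is the union of the triangles $\{\alpha,v,e\}$ in which $v$ is an end of the link $e$ and $\alpha\ne\mathrm{color}(e)$. The edges at $e$ force these two conditions, so $G$ has no other triangles.

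Our pattern $E$ is this set of triangles, and its records are the three classes of edges. There are four triangles per link, and $N=\Theta(hD)$ in all.

Let $\chi(\{\alpha,v,e\})\in\{\pm1\}$ be coordinate $\alpha$ of $d_{\mathrm{color}(e)}$, negated if $v$ is the tail of $e$. Two facts follow directly:

- A real weighting has zero load on the four edges at $e$ exactly when it equals $\xi_e\chi$ on the four triangles at $e$, for some $\xi_e$.
- If this holds for all links at $v$, the load on $\{\alpha,v\}$ is coordinate $\alpha$ of the net inflow at $v$ under the values $\xi$.

**The inputs.** Let $m\ge4$ and $\eta=(2\ln2m)^{-1/2}\le1/2$. For a triangle $t$, let $\zeta(t)$ be the value in $\zeta$ of the variable whose ring contains the link of $t$. Define
$$x^a(t)=\frac{1+\eta\chi(t)\zeta(t)}{N},\qquad A^a=\mathrm{load}_{x^a}.$$

Let $A^0$ be the load of the constant weighting $1/N$. By the two facts, $A^a$ differs from $A^0$ only on the edges $\{\alpha,L_{0,j}^\pm\}$ with $\alpha\in\{2,3\}$. On these edges it equals $(2\pm2\eta a_j)/N$. Hence $1/N\le A^a\le2A^0$. The input is normalized because $\chi$ sums to zero at each link. Condition (G1) holds with $\delta=16\eta/N$.

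The weighting $x^a$ may have a negative part $x^a_-$. Trimming its positive part gives $\mathrm{opt}(A^a)\ge1-2\|x^a_-\|$. Hoeffding's inequality, applied to each $\zeta(t)$, gives
$$\mathbb E\|x_-^a\|\le\int_1^\infty2e^{-\tau^2/(2\eta^2)}d\tau\le2\eta^2e^{-1/(2\eta^2)}\le\frac1{4m}.$$
So $\mathbb E\,\mathrm{opt}(A^a)\ge1-1/(2m)$.

**The prices.** Choose one link in each ring. For any real weighting $x$, define $z(x)$ by giving each variable the value $\frac14\sum\chi(t)x(t)$, summed over the four triangles at its chosen link.

For a form $L$, consider the rings of its variables. Let $F_L$ be the set of edges of $G$ incident to $L^+$, or to a junction or link of one of these rings. If $x$ has zero load on $F_L$, then each of these rings has a single value and the inflow at $L^+$ vanishes. Thus $L(z(x))=0$. By linear algebra, there are coefficients $\pi_L$, supported on $F_L$, such that
$$L(z(x))=\sum_r\pi_L(r)\,\mathrm{load}_x(r)\quad\text{for all }x.$$

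This linear system involves a bounded number of edges and triangles, and its entries come from a fixed finite set. We can therefore choose all $|\pi_L(r)|$ below an absolute constant. Each edge lies in $O(1)$ of the sets $F_L$.

Put $p^a=\sum_{l,j}\zeta_{l,j}\,\pi_{L_{l,j}}$. By (3),
$$\sum_rp^a(r)\,\mathrm{load}_x(r)=2\langle Ua,z_h(x)\rangle\quad\text{for all }x.\tag{4}$$

We now check the remaining conditions.

- For (G2), let $x$ indicate a single triangle in (4). Then $z_h(x)$ has at most one nonzero entry, equal to $\pm1/4$, so $b=2^{-h}$ suffices.
- For (G3), take $x=x^a$. Then $z(x^a)=\eta\zeta/N$, so $s=2\eta D/N=\Theta(\eta/h)$.
- For (G4), each $p^a(r)$ is linear in $a$, with a coefficient vector of Euclidean norm $O(1)$. Some $\sigma=O(1)$ therefore gives $\mathbb E[\exp(p^a(r)^2/\sigma^2)-1]\le1/2$ for every fixed $r$. Since $A^a\le2A^0$, (G4) follows.

**Putting it together.** We have $s/(4Db\delta)=2^h/32$ and $ms^2=\Theta(m/(h^2\log m))$. For a suitable $m=O(h^3\log h)$, Lemma 6 gives
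$$P\ge2^h/32.\tag{5}$$
The pattern $E^m$ is exactly the set of triangles of the tripartite graph $G^m$, in which vertex classes are raised to the $m$-th power and adjacency is coordinatewise. Its classes have size at most $n=N^m$, and $\log n=O(h^4\log h)$. Thus:

**Theorem 8.** *Every stable join for $R_1(y,z)\bowtie R_2(z,x)\bowtie R_3(x,y)$ has loss $\exp\big(\Omega((\log n/\log\log n)^{1/4})\big)$, even on normalized inputs.*

### 5.4 Unweighted graphs

The graph analyses of [15] start from unit-weight edges. Let $\nu^*(\mathcal G)$ be the fractional triangle packing number of a simple graph $\mathcal G$. Suppose $T$ assigns nonnegative weights to the triangles of each graph, changes by at most one when an edge is added, and always keeps $\nu^*/P$.

Replace each vertex of $G^m$ by $K=N^{2m}$ copies. Given an input $B$, form a random graph $\mathcal G_B$ by including each copy of each edge $r$ independently, with probability $\min(1,B(r))$. Let $T'(B)(t)$ be $K^{-2}$ times the expected weight that $T(\mathcal G_B)$ gives to copies of $t$. Coupling the edges through shared uniform thresholds shows that $T'$ is a stable join for $E^m$.

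Now let $B=B^{\mathbf a}$, whose weights lie in $[N^{-m},1]$, and let $x$ be an optimal packing. Give each copy of $t$ present in $\mathcal G_B$ the weight
$$\frac{x(t)}{K\prod_{r\in t}B(r)}\le1.$$
The expected total is $K^2\,\mathrm{opt}(B)$.

Condition on one copy being present. Each of its three edges then has expected load at most 2. The copy itself contributes at most 1. Other triangles share only that edge with it, and on a copy of $r$ they contribute at most $\sum_{t'\ni r}x(t')/B(r)\le1$ in expectation.

Divide each triangle's weight by the sum of its three loads. The result is a packing, and Jensen's inequality gives $\mathbb E\,\nu^*(\mathcal G_B)\ge K^2\mathrm{opt}(B)/6$. Applying (5) to $T'$ gives $6P\ge2^h/32$. The graphs have at most $3N^{3m}$ vertices, so:

**Theorem 9.** *Let $T$ assign nonnegative weights to the triangles of each simple $n$-vertex graph, changing by at most one in $\ell_1$ when an edge is added. Then some graph $\mathcal G$ containing a triangle has*
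$$\|T(\mathcal G)\|\le\nu^*(\mathcal G)\cdot\exp\big(-\Omega((\log n/\log\log n)^{1/4})\big).$$

### 5.5 Arbitrary triads

We use the embedding of Freire et al. [9]. Let $R_1,R_2,R_3$ be a triad of $q$. Encode a triple $(v_1,v_2,v_3)\in[n]^3$ by giving each attribute the list of those $v_i$ for which the attribute is *not* in $R_i$. Each attribute takes at most $n^3$ values.

The encoded record of $R_1$ depends only on $(v_2,v_3)$. It also determines this pair. Indeed, the path from $R_1$ to $R_2$ begins with an attribute outside $R_3$, which carries $v_3$, and similarly for $v_2$. The same holds for $R_2$ and $R_3$. We may therefore place a triangle input in these three relations. Give the other relations unit weight on all encoded records, and zero elsewhere.

Consider a tuple whose records are all present. Every attribute on the path from $R_1$ to $R_2$ carries a value of $v_3$, and consecutive values agree. The other two paths do the same for $v_1$ and $v_2$. So the tuple's records in $R_1,R_2,R_3$ form a triangle.

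Summing output weights over each triangle thus turns a stable join for $q$ into one for the triangle query. Every packing of a normalized triangle input lifts through the encoding, since it has total weight at most one. Theorem 8 now gives part 3 of Theorem 1. Parts 1 and 2 are Theorems 3, 5 and 7.

## 6. Related Work

**Joins and privacy.** The closest work is wPINQ [15], from which we take weighted datasets, stability and the idea of a rescaling join. It proves its operator stable, but does not compare it with other stable joins. Linear programs give low-sensitivity *scalar* counts in [2, 5, 11]. Theorem 1 measures the extra cost of retaining the tuples.

Raskhodnikova and Smith [16] study vector-valued Lipschitz extensions for degree statistics. Aden-Ali et al. [1] give a degree-bounding graph projection that is stable in a different, distributional sense. Our lower bounds do not address that notion.

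**Sensitivity of algorithms.** Low-sensitivity algorithms are known for matching [21], and regularized linear programs give Lipschitz algorithms for covering and packing [12, 13]. Combining entropic and quadratic terms, as we do in Section 4, appears in Kumabe and Yoshida [12], whose bound for general covering is polynomial.

Polynomial sensitivity lower bounds are known for several discrete problems [6, 7, 20]. They concern earth mover's distance between distributions over integral solutions. Such bounds do not directly constrain fractional outputs, where different solutions can be averaged. Theorem 9 concerns fractional outputs, and bounds the product of approximation ratio and sensitivity.

**Query classes.** Hierarchical queries come from probabilistic databases [3]. The flow network, triads and the triangle embedding come from work on causality and resilience [9, 14]. Those papers classify computational complexity, whereas our lower bounds are unconditional. We do not exclude dominated relations from triads, as [9] does.

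**Techniques.** Lemma 6 is in the spirit of parallel repetition, and the path gadget resembles the odd-cycle game analyzed by Raz [17]. Encoding linear equations in multicommodity flows and three-way tables goes back to Itai [10] and to De Loera and Onn [4]. Claim 10 adapts the level-set argument of Florescu et al. [8] for electrical flows on expanders.

## 7. Conclusions

How far wPINQ's rescaling can be improved depends on the shape of the query. Its binary `Join` is essentially within $4/3$ of the best possible, and composes well on hierarchical queries. On longer paths, a global operator replaces polynomial loss by polylogarithmic loss, and some polylogarithmic loss is necessary. On triangles, and on every other query with a triad, no stable join achieves polylogarithmic loss.

Two gaps remain. The exponent of $\log n$ in the middle class lies between $1/2$ and $3/2$. We also do not know whether the loss for triangles is polynomial in $n$.

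## Appendix A. Stability of the New Operators

### A.1 OptJoin

Since $\mathbb E\,\Pi_i=2$, we have $f(w)\le\min_iw_i$. The operator is therefore continuous where some $w_i=0$, and it suffices to bound its partial derivatives where all $w_i>0$.

The function $f$ is concave in $w_i$ and vanishes at $w_i=0$, so $\partial_if\le f/w_i$. The derivative of `OptJoin` with respect to one weight in $A_i$ thus has norm at most
$$f/w_i+|\partial_if-f/w_i|=2f/w_i-\partial_if.$$

Condition on $Y=\min_{j\ne i}w_j\Pi_j$. The conditional value of $f$, as a function of $w=w_i$, is
$$g(w)=\begin{cases}w-w^2/(2Y),&w\le Y,\\ Y/2,&w\ge Y.\end{cases}$$
The quantity $2g/w-g'$ equals $1$ in the first case and $Y/w\le1$ in the second. Averaging over $Y$ proves stability. ∎

### A.2 FlowJoin

Give arc $e$ the conductance $\kappa_e=y_e/(1+\Lambda u_e)$. By Claim 4, $y_e/\gamma\le\kappa_e\le y_e$, where $\gamma=1+6k\Lambda$. For a potential $\psi$, write $\Delta_e\psi=\psi(\mathrm{tail}\,e)-\psi(\mathrm{head}\,e)$.

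**Claim 10.** *Under these conductances, the unit electrical flow from a node $v$ to the source has $\ell_1$ norm at most $2k\sqrt\gamma\,\ln(1+1/y(v))$.*

*Proof.* Let $\psi$ be its potential, equal to zero at the source, so that $0\le\psi\le\psi(v)$. For $\theta\in(0,\psi(v))$ that is not the potential of a node, let $C_\theta$ be the set of arcs whose ends lie on opposite sides of $\theta$. The norm we seek is $\int\kappa(C_\theta)\,d\theta$. One unit of current crosses each cut, so $\sum_{C_\theta}\kappa_e|\Delta_e\psi|=1$.

Spread the mass $y_e$ uniformly between the potentials of the ends of $e$, or at a point if they coincide. Let $V(\theta)\le k$ be the total mass above $\theta$. Then $-V'(\theta)=\sum_{C_\theta}y_e/|\Delta_e\psi|$.

In a path decomposition of $y$, every path that visits a node above $\theta$ crosses $C_\theta$. Each path has $k$ arcs, so
$$y(C_\theta)\ge\max\big(V/k,\,y(v)\big)\ge\frac{V+ky(v)}{2k}.$$

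Let $W=\sum_{C_\theta}\sqrt{y_e\kappa_e}$. Then $W\ge\kappa(C_\theta)$ and $W\ge y(C_\theta)/\sqrt\gamma$, while Cauchy–Schwarz gives $W^2\le-V'$. Therefore
$$\kappa(C_\theta)\le\frac{-V'}{W}\le2k\sqrt\gamma\,\frac{-V'}{V+ky(v)}.$$
Integrating proves the claim, since $V$ is nonincreasing with values in $[0,k]$. ∎

Now move $A$ along a segment at unit speed, and let dots denote derivatives. By concavity, $\nu$ is either identically zero or positive throughout the interior. The output has norm at most $\nu$, so it is continuous where $\nu=0$. By the implicit function theorem, $y$ is smooth in $c$. All quantities are thus locally Lipschitz where $\nu>0$, and it suffices to bound derivatives almost everywhere.

**The flow.** Differentiating (2) gives
$$\dot y_e=\kappa_e\Delta_e\dot\phi+g_e,\qquad g_e=\frac{\Lambda u_e^2}{1+\Lambda u_e}\,\dot c_e,$$
so $|g_e|\le u_e|\dot c_e|$. Since $\dot y$ is a circulation, $\kappa\Delta\dot\phi$ is the electrical flow that cancels the divergence of $g$. Apply Claim 10 to both ends of each arc, where $y(v)\ge y_e$. By linearity,
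$$\|\dot y\|\le6k\sqrt\gamma\sum_eu_e|\dot c_e|\ln(2/y_e).$$

As $|\dot\nu|\le1$, we have $\nu|\dot c_e|\le|\dot A(e)|+c_e$. The two resulting terms are controlled by
$$u_e\ln\frac2{y_e}=u_e\ln\frac1{u_e}+u_e\ln\frac2{c_e}\le1+6k\ln(2M^2)$$
and
$$\sum_eu_ec_e\ln\frac2{y_e}=\sum_ey_e\ln\frac2{y_e}\le k\ln(2M).$$
Hence $\nu\|\dot y\|=O(k^2\sqrt\gamma\,\Lambda)=O(k^{5/2}\Lambda^{3/2})$.

**The tuples.** From the definition of $\rho$,
$$\nu|\dot\rho_e|\le\nu|\dot y_e|+6k|\dot A(e)|+\rho_e,$$
so $\nu\|\dot\rho\|\le\nu\|\dot y\|+7k$.

The walk defining $\mu$ reaches a node $v$ with probability at most $y(v)$, and its continuations have total probability at most one. The product rule therefore gives
$$\|\dot\mu\|\le\sum_ey(\mathrm{tail}\,e)\,\Big|\Big(\frac{\rho_e}{y(\mathrm{tail}\,e)}\Big)^{\!\boldsymbol\cdot}\Big|\le\|\dot\rho\|+\|\dot y\|.$$
The derivative of $\nu\mu$ thus has norm at most $1+7k+2\nu\|\dot y\|=O(k^{5/2}\Lambda^{3/2})$, as required. ∎
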